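# Sharp Asymptotics of the Unassisted Quantum Rate-Distortion Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Without shared entanglement, the quantum rate-distortion function is known in general only through a regularized formula, and the available bounds do not match even for the maximally mixed source. For that source, with the entanglement fidelity distortion, we give an explicit formula that is correct up to a factor $1+o(1)$. It holds uniformly over the whole curve as the dimension $d$ grows, and also in every fixed dimension as the rate tends to zero. In the latter limit, shared entanglement lowers the rate by a factor tending to $2(d+1)$. For an arbitrary fixed finite-dimensional source and distortion matrix, we show that lowering the distortion by $\delta\to0$ from its zero-rate value requires rate $\delta^2/\big(2v+(2w+o(1))/\log(1/\delta)\big)$, provided that two single-letter constants $v$ and $w$ are not both zero. The exact curve at fixed dimension and fixed distortion remains open.

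## 1 Introduction

The quantum rate-distortion function is the least rate of quantum communication at which a source can be reconstructed to within a prescribed average distortion. With unlimited shared entanglement, it is half the value of a convex program [3]. He, Saunderson and Fawzi [1] showed how to simplify this program by symmetry, solved it numerically at large scale, and evaluated it in closed form for the maximally mixed source in every dimension.

The problem originally posed by Barnum [2] allows no such assistance. For a source with purification $\psi$, its general solution is [3]

$$
R(D)=\lim_{n\to\infty}\frac1n\min_{\mathcal N}E_P\big((\mathcal N\otimes\mathrm{id})((\psi\psi^\dagger)^{\otimes n})\big).\tag{1}
$$

Here $E_P$ is the entanglement of purification, and $\mathcal N$ ranges over channels on $n$ symbols with average distortion at most $D$. The objective is not convex and the block length is unbounded, so the methods of [1] do not apply.

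In this paper, we evaluate (1) asymptotically. For the maximally mixed source of dimension $d$, write the entanglement fidelity as $1-D=x/d^2$. We prove that, for each fixed $x>1$ and $d\to\infty$,

$$
R(D)=(1+o(1))\,\frac{\log d}{d^2}\times
\begin{cases}3(\sqrt x-1)^2,& x\le 9/4,\\ x-3/2,& x>9/4.\end{cases}
$$

This is a special case of a formula that is uniform in $D$. For the maximally mixed qubit, the low-rate law is

$$
R(3/4-\delta)=\frac{8\delta^2}{1+(2+o(1))/\log(1/\delta)}\quad\text{nats},\qquad\delta\to0 .
$$

**Related work.** Formula (1) is due to Datta, Hsieh and Wilde [3]. Wilde, Datta, Hsieh and Winter [4] identified its evaluation as an open problem and gave bounds for the maximally mixed qubit. Their upper bound uses the single-copy entanglement of purification, whose failure to be additive is studied in [9, 10]. Their lower bounds grant either free entanglement or free classical communication. The second model was introduced by Devetak and Berger [5], and has recently been treated for maximally mixed sources of any dimension by Fang [6] and for all qubit sources by Dong et al. [7].

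Neither relaxation gives our results. For the maximally mixed source, the classically assisted rate vanishes whenever $1-D\le1/d$. The entanglement-assisted rate is too small by a factor approaching $2(d+1)$ at low rates, and by a factor of order $\log d$ at fixed $x$.

Our codes combine quantum-to-classical coding [8] with conditional Schumacher compression, as used in [5]. The converse borrows two ideas. Conditioning on a few randomly chosen measurements to remove correlations comes from [11, 12]. Recovering a source through a canonical purification is closely related to the recovery map of Barnum and Knill [13].

**Contributions.** Our contributions are as follows.

- We reduce a code of any block length to a single symbol, in a way that accounts separately for its classical and quantum use of the rate (Proposition 4.1).
- For every fixed source and distortion matrix with $v+w>0$, we determine the low-rate behavior of $R$ (Theorem 5.1). When $v>0$, as for the maximally mixed source, we obtain both the leading constant and the first correction.
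- For the maximally mixed source with entanglement fidelity distortion, we determine $R$ up to a factor $1+o(1)$ whenever the dimension is large or the rate is small (Theorem 6.1).

### 1.1 Outline

Section 2 collects standard facts, and Section 3 defines the problem and constructs codes. Section 4 develops the converse technique. We apply it to general sources in Section 5 and to the maximally mixed source in Section 6. Section 7 discusses what remains open.

## 2 Preliminaries

### 2.1 Notation

All systems are finite-dimensional and all logarithms are natural. We write $\|\cdot\|$ for the vector and operator norms and $\|\cdot\|_p$ for the Schatten norms. Entropy, relative entropy and mutual information are denoted by $S(\cdot)$, $S(\cdot\|\cdot)$ and $I(\cdot\,;\cdot)$. Tensor factors of the identity are often omitted.

For a fixed state $\rho\succ0$ and Hermitian $T$ with $\operatorname{tr}[\rho T]=0$, let

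$$
\Gamma(T)=\int_0^1\rho^sT\rho^{1-s}\,ds,\qquad \operatorname{Var}(T)=\operatorname{tr}[T\,\Gamma(T)].
$$

This is the Kubo–Mori variance, a positive definite quadratic form. For bounded $T$ and $\kappa\to0$, both $\log\operatorname{tr}\exp(\log\rho+\kappa T)$ and $S(\rho+\kappa\Gamma(T)\|\rho)$ equal $\kappa^2\operatorname{Var}(T)/2+O(\kappa^3)$.

### 2.2 Quantum information theory

We refer to [16] for background, including Uhlmann's theorem, continuity of entropy and Schumacher compression.

**Fact 2.1.** The following hold for states $\sigma,\tau$ and Hermitian $T$.

1. $\|\sigma-\tau\|_1^2\le2S(\sigma\|\tau)$ and $(\operatorname{tr}[\sqrt\sigma\sqrt\tau])^2\ge e^{-S(\sigma\|\tau)}$.
2. $\operatorname{tr}[\sigma T]\le S(\sigma\|\tau)+\log\operatorname{tr}\exp(\log\tau+T)$.
3. $I(X;M)\le2S(M)$, and $I(X;M)\le S(M)$ if $X$ is classical.
4. If $R_1,\dots,R_n$ are in a product state, then $\sum_iI(R_i;M)\le I(R^n;M)$.

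**Fact 2.2** (quantum Chernoff inequality [14]). For $X,Y\succeq0$, the projector $\Pi$ onto the positive part of $Y-X$ satisfies

$$
\operatorname{tr}[X\Pi]+\operatorname{tr}[Y(\mathbb I-\Pi)]\le\operatorname{tr}[\sqrt X\sqrt Y]\le\|\sqrt X\sqrt Y\|_1 .
$$

**Fact 2.3** (soft covering [15, 16]). Let $\{p_u,\rho_u\}$ be a finite ensemble with average $\rho$, and let $r>\sum_up_uS(\rho_u\|\rho)$. Draw $\lceil e^{nr}\rceil$ words independently from $p^{\otimes n}$. The average of the corresponding states $\rho_{u_1}\otimes\dots\otimes\rho_{u_n}$ has trace distance from $\rho^{\otimes n}$ tending to zero in probability.

## 3 Problem definition

Let $\rho\succ0$ be a state on a $d$-dimensional system $A$. We work in its eigenbasis, with purification $\psi=\sum_j\sqrt{\lambda_j}\,e_j\otimes e_j$ on $AR$. Let $B$ be an $m$-dimensional output system, and let the distortion matrix $\Delta$ be Hermitian on $BR$. The entanglement fidelity distortion is $\Delta=\mathbb I-\psi\psi^\dagger$, with $B\cong A$.

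A *code* of length $n$ and rate $r$ is a channel from $A^n$ to a system of dimension $e^{nr}$, followed by a channel from that system to $B^n$. Apply it to $\psi^{\otimes n}$, and let $\omega$ be the average over $i$ of the resulting state of $B_iR_i$. The distortion is $\operatorname{tr}[\Delta\omega]$. The function $R(D)$ is the least asymptotic rate of codes with asymptotic distortion at most $D$. It is convex by time-sharing.

If $F$ is the environment of the decoder, then

$$
S(B^nF)\le nr,\qquad\text{and the state of }R^n\text{ is }\rho^{\otimes n}.\tag{2}
$$

Our converses use only (2), so they hold at every block length.

### 3.1 Problem reformulation

Let $D_{\max}$ be the smallest eigenvalue of $\operatorname{tr}_R[(\mathbb I\otimes\rho)\Delta]$, which is the best distortion at rate zero. Set

$$
H=D_{\max}\mathbb I-\Delta,\qquad \bar H=\operatorname{tr}_R[(\mathbb I\otimes\rho)H]\preceq0 .
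$$

We call $\delta=\operatorname{tr}[H\omega]$ the *gain* of a code. For each state $\sigma$ on $B$, decompose

$$
H=\bar H\otimes\mathbb I+\mathbb I\otimes H_\sigma+H'_\sigma,\qquad
H_\sigma=\operatorname{tr}_B[(\sigma\otimes\mathbb I)H]-\operatorname{tr}[\sigma\bar H]\,\mathbb I .\tag{3}
$$

Then $\operatorname{tr}[\rho H_\sigma]=0$, $\operatorname{tr}_B[(\sigma\otimes\mathbb I)H'_\sigma]=0$ and $\operatorname{tr}_R[(\mathbb I\otimes\rho)H'_\sigma]=0$. We also define

$$
W(\sigma)=\operatorname{tr}[(\sigma\otimes\rho)(H'_\sigma)^2].
$$

### 3.2 Achievable rates

**Proposition 3.1.** Let $\{p_u,\omega_u\}$ be a finite ensemble of states on $BR$, with marginals $\sigma_u$ on $B$ and $\rho_u$ on $R$, such that $\sum_up_u\rho_u=\rho$. At $D=\sum_up_u\operatorname{tr}[\Delta\omega_u]$,

$$
R(D)\le\sum_up_u\big(S(\rho_u\|\rho)+S(\sigma_u)\big).
$$

*Proof.* Draw words as in Fact 2.3, at a rate $r$ slightly above $\sum_up_uS(\rho_u\|\rho)$, and average the states $\omega_{u_1}\otimes\dots\otimes\omega_{u_n}$. With probability tending to one, the result has three properties:

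- its distortion is $D+o(1)$;
- its $R^n$-marginal is within $o(1)$ of $\rho^{\otimes n}$;
- its $B^n$-entropy is at most $n\big(r+\sum_up_uS(\sigma_u)+o(1)\big)$.

By Uhlmann's theorem, a change of $o(1)$ in trace norm makes the marginal exactly $\rho^{\otimes n}$. This changes the entropy by $o(n)$. The corrected state is the output of a channel on $A^n$ applied to $\psi^{\otimes n}$. Apply this channel to many blocks and compress the outputs by Schumacher coding. ∎

## 4 Reduction to a single symbol

Let $A'$ be a copy of $A$. On $RA'$, put $P=\psi\psi^\dagger$ and $Q=\mathbb I-P$. Given an orthonormal basis $\{f_k\}$ of $RA'$, the *defect measurement* has Kraus operators $P$ and $f_kf_k^\dagger Q$. The basis may be drawn independently from any fixed distribution. We write $Z$ for the basis together with the outcome.

The next result says that a low-rate code leaves an almost intact purification of each reference symbol. It also says that each output symbol is almost decoupled from the purifying systems once a few other outputs have been measured.

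**Proposition 4.1.** Fix $p\in(0,1)$, a defect measurement, and a code of rate $r$ with average state $\omega$. There are a random variable $U$ and a random unit vector $\Omega$ on systems $MRA'E$, with $B$ a tensor factor of $M$, for which the following hold. Here $\tau$ is the $M$-marginal of $\Omega$, and $\sigma_U,\rho_U$ are the expectations, given $U$, of its marginals on $B$ and $R$.

1. The expected $BR$-marginal of $\Omega$ is $\omega$.
2. $\mathbb E\,S(\rho_U\|\rho)+\mathbb E\,I(Z;M)_\Omega\le r/(1-p)$.
3. $\mathbb E\|Q\Omega\|^2\le2r/p$.
4. For an independent, uniformly random unit vector $z$ of $B$,
$$
\mathbb E\,\big\|\sqrt\tau\,(zz^\dagger-z^\dagger\sigma_Uz\,\mathbb I)\sqrt\tau\big\|_1\le\frac1m\sqrt{2r/p}.
$$

*Proof.* Let $M_0=B^nF$, and let $K$ be a system containing $R^n$ that purifies $M_0$. Choose an integer uniformly from $\{0,\dots,\lceil pn\rceil-1\}$. Then choose a uniformly random set $J\subset\{1,\dots,n\}$ of that size, and a uniformly random $i\notin J$.

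Let $X_j$ be the outcome of the uniform rank-one measurement $\{m\,zz^\dagger dz\}$ on $B_j$. We have

$$
\begin{aligned}
S(K|X_J)-S(K|X_{J\cup i})&=I(X_i;K|X_J),\\
I(R_{J^c};M_0)-I(R_{J^c\setminus i};M_0)&=I(R_i;M_0R_{J^c\setminus i}),
\end{aligned}
$$

where the second identity uses independence of the references. Both expressions telescope when averaged over the size of $J$. By (2) and Fact 2.1,

$$
\mathbb E\,I(X_i;K|X_J)\le r/p,\qquad \mathbb E\,I(R_i;M_0R_{J^c\setminus i})\le2r/p.\tag{4}
$$

Let $\gamma_J$ be the state of $R_{J^c}M_0$. Replace the purification by the canonical one, namely the vectorization of $\sqrt{\gamma_J}$. It contains a mirror system $A'_j$ for each $j\notin J$. This replacement is an isometry on the purifying side, so (4) is unaffected. Taking the overlap with the vectorization of $\sqrt\rho\otimes\sqrt{\gamma_{J\cup i}}$ gives

$$
\langle P_i\rangle\ge\big(\operatorname{tr}[\sqrt{\gamma_J}(\sqrt\rho\otimes\sqrt{\gamma_{J\cup i}})]\big)^2\ge1-I(R_i;M_0R_{J^c\setminus i}).\tag{5}
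$$

Now measure $X_J$, and set $U=(J,i,X_J)$ and $M=B_{J^c}F$. Perform independent defect measurements $Z_j$ on $R_jA'_j$ for all $j\notin J$ with $j<i$. Let $\Omega$ be the resulting pure state, with $B=B_i$, $R=R_i$ and $A'=A'_i$.

These measurements do not change the average state of site $i$. Since $i$ is uniform, (1) holds, and (3) follows from (4) and (5).

For (2), fix $J$. Given $X_J$, the state of $MK$ is pure, so

$$
nr\ge S(K)=I(X_J;K)+S(M|X_J)\ge\sum_{i\notin J}\Big(I(X_J;R_i)+I(Z_i;M|X_J,Z_{<i})\Big).
$$

The last step uses parts 3 and 4 of Fact 2.1 and the chain rule. Divide by $|J^c|\ge(1-p)n$.

For (4), note that if a pure state on $MK$ has $M$-marginal $\tau$, then $\|\sqrt\tau\,Y\sqrt\tau\|_1=\|\operatorname{tr}_M[Y\Omega\Omega^\dagger]\|_1$ for every operator $Y$ on $M$. Before the defect measurements, the claimed bound is therefore Pinsker's inequality applied to the first estimate in (4). The defect measurements act on $K$, so they cannot increase the expected trace norm. ∎

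Fix $U$ and $\Omega$, write $H'=H'_{\sigma_U}$, and let

$$
\xi=Q\Omega,\qquad\eta=H'P\Omega .
$$

Since $PH'P=0$,

$$
\langle\Omega,H'\Omega\rangle=2\operatorname{Re}\langle\xi,\eta\rangle+\langle\xi,H'\xi\rangle.\tag{6}
$$

Moreover, $\|\eta\|^2$ is the expectation in $\Omega$ of $\operatorname{tr}_R[(\mathbb I\otimes\rho)H'^2]\otimes P$. Dropping $P$ and averaging gives

$$
\mathbb E\|\eta\|^2\le\mathbb E\,W(\sigma_U).\tag{7}
$$

For a given basis $\{f_k\}$, define operators $A_k$ on $B$ by $H'(b\otimes\psi)=\sum_kA_kb\otimes f_k$. They satisfy $\operatorname{tr}[\sigma_UA_k]=0$. Put

$$
a_k^2=\operatorname{tr}[A_k\tau A_k^\dagger],\qquad c_k=\|\sqrt\tau A_k\sqrt\tau\|_1 .
$$

Decoupling makes $c_k$ small. The following lemma then shows that the cross term in (6) is carried by an event that is rare under $\tau$, and so is expensive in rate.

**Lemma 4.2.** Let $\theta>0$.

1. There are projectors $\Pi_k$ on $M$ with $\operatorname{tr}[\tau\Pi_k]\le\theta^2$ such that $\Pi=\sum_k\Pi_k\otimes f_kf_k^\dagger$ satisfies
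$$
\|(\mathbb I-\Pi)\eta\|^2\le\sum_k\min\{a_k^2,\ a_kc_k/\theta\}.
$$
2. Let $\Pi_k$ be any projectors with $\operatorname{tr}[\tau\Pi_k]\le\theta^2$. Let $0\preceq N_k\preceq\mathbb I-\Pi_k$ and $N=\sum_kN_k\otimes f_kf_k^\dagger$. For $\nu,\mu\ge0$, the information in this basis satisfies
$$
I(Z;M)\ge\nu\|\Pi\xi\|^2+\mu\langle\xi,N\xi\rangle-\|\xi\|^2\Big(e^\nu\theta^2+e^\mu\max_k\operatorname{tr}[\tau N_k]\Big).
$$

*Proof.* For part 1, take $\Pi_k=0$ if $a_k=0$ or $c_k>\theta a_k$. Otherwise apply Fact 2.2 with $X=(a_k/\theta)^2\tau$ and $Y=A_k\tau A_k^\dagger$. Its right-hand side is $a_kc_k/\theta$, which gives $\operatorname{tr}[\tau\Pi_k]\le\theta c_k/a_k\le\theta^2$. In either case,

$$
\operatorname{tr}[(\mathbb I-\Pi_k)A_k\tau A_k^\dagger]\le\min\{a_k^2,a_kc_k/\theta\}.
$$

The $M$-marginal of $P\Omega$ is dominated by $\tau$, so summing over $k$ proves the claim.

For part 2, on outcome $k$ measure $M$ with $\{\Pi_k,N_k,\mathbb I-\Pi_k-N_k\}$ and assign the scores $\nu,\mu,0$. Assign score $0$ to outcome $P$. The mean score is $\nu\|\Pi\xi\|^2+\mu\langle\xi,N\xi\rangle$. Under the product of the marginals of $Z$ and $M$, the mean exponential score is at most one plus the subtracted term. Apply data processing and Fact 2.1(2). ∎

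In both applications, $L$ will be a large parameter and we choose

$$
p=L^{-2},\qquad\theta^2=L^{100}e^{-L},\qquad\nu=L-105\log L.\tag{8}
$$

Thus $\mathbb E\|\xi\|^2\le2rL^2$ and $e^\nu\theta^2=L^{-5}$. We have not optimized these exponents.

## 5 Low rates

In this section $\rho$ and $\Delta$ are fixed, and implied constants may depend on them. For a probability measure on states $\sigma$ of $B$, define

$$
f_0=\mathbb E\operatorname{tr}[\sigma\bar H],\qquad f_1=\mathbb E\operatorname{Var}(H_\sigma-\mathbb EH_\sigma),\qquad f_2=\mathbb E\,W(\sigma).
$$

Let $v$ be the maximum of $f_1$ over measures on pure states in $\ker\bar H$. Let $w$ be the maximum of $f_2$ among the measures attaining $v$. Both maxima exist by compactness, and by Carathéodory's theorem they are attained by a finite ensemble.

For $\sigma$ supported on $\ker\bar H$, expanding the square gives

$$
W(\sigma)=\operatorname{tr}[(\sigma\otimes\rho)H^2]-\operatorname{tr}[\rho H_\sigma^2].\tag{9}
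$$

If $\sigma$ is also pure, this equals $\operatorname{tr}[(\sigma\otimes\rho)H((\mathbb I-\sigma)\otimes\mathbb I)H]$.

**Theorem 5.1.** If $v+w>0$, then as $\delta\downarrow0$,

$$
R(D_{\max}-\delta)=\frac{\delta^2}{2v+(2w+o(1))/\log(1/\delta)}.
$$

*Proof.* Let $\kappa\downarrow0$ and $L=\log(1/\kappa^2)$.

*Converse.* We first show that, uniformly over codes of rate $r$ and gain $\delta$,

$$
\kappa\delta-r\le\kappa^2\Big(\frac v2+\frac{w+o(1)}L\Big).\tag{10}
$$

By Fact 2.1 and convexity, $I(B;R)_\omega\le2r$. Pinsker's inequality and $\bar H\preceq0$ then give $\delta\le2\|H\|\sqrt r$. We may therefore assume $r\le4\|H\|^2\kappa^2$, since otherwise the left side of (10) is negative.

Apply Proposition 4.1 with the parameters (8) and any fixed basis. The uniform measurement is informationally complete, so $A_k=\int g_k(z)zz^\dagger dz$ with $g_k=O(1)$. Since $\operatorname{tr}[\sigma_UA_k]=0$, we may replace $zz^\dagger$ in this integral by $zz^\dagger-z^\dagger\sigma_Uz\,\mathbb I$. Hence $\mathbb Ec_k=O(\kappa L)$. As $\theta=\kappa L^{50}$, Lemma 4.2(1) gives

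$$
\mathbb E\|(\mathbb I-\Pi)\eta\|^2=O(L^{-49}).
$$

Next,

$$
2\kappa\operatorname{Re}\langle\xi,\eta\rangle\le\nu\|\Pi\xi\|^2+\frac{\kappa^2}\nu\|\eta\|^2+2\kappa\|\xi\|\,\|(\mathbb I-\Pi)\eta\|.\tag{11}
$$

We have $\mathbb E\|\xi\|^2=O(\kappa^2L^2)$. Combining (6), (7), (11) and Lemma 4.2(2) with $N=0$ gives

$$
\kappa\,\mathbb E\langle\Omega,H'\Omega\rangle\le\mathbb E\,I(Z;M)+\frac{\kappa^2}\nu f_2+O(\kappa^2/L^2),
$$

where the $f_j$ are evaluated at the law of $\sigma_U$.

For the middle term of (3), we may subtract $\mathbb EH_{\sigma_U}$ because $\mathbb E\rho_U=\rho$. Fact 2.1(2) then gives

$$
\kappa\,\mathbb E\operatorname{tr}[\rho_UH_{\sigma_U}]\le\mathbb E\,S(\rho_U\|\rho)+\frac{\kappa^2}2f_1+O(\kappa^3).
$$

Adding these bounds and using Proposition 4.1(2), we obtain

$$
\kappa\delta-r\le\kappa f_0+\kappa^2\big(f_1/2+f_2/\nu\big)+O(\kappa^2/L^2).
$$

Each $\sigma$ lies within $O(\sqrt{-\operatorname{tr}[\sigma\bar H]})$ of a state supported on $\ker\bar H$. Moving it there changes $f_1$ and $f_2$ by $O(\sqrt{-f_0})$, and $\kappa f_0+O(\kappa^2\sqrt{-f_0})\le O(\kappa^3)$. It therefore suffices to maximize $f_1/2+f_2/\nu$ over measures on states supported on $\ker\bar H$.

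Refining each such $\sigma$ into its eigenprojectors $\sigma'$ increases $f_1$ by $\mathbb E\operatorname{Var}(H_{\sigma'}-H_\sigma)$. So the maximum of $f_1$ is still $v$. At a maximizer, $H_{\sigma'}=H_\sigma$ almost surely, and (9) shows that refinement preserves $f_2$. By compactness, the maximum of $f_1/2+f_2/\nu$ is thus $v/2+(w+o(1))/\nu$. This proves (10).

Now put $V=v+w/\log(1/\delta)$ and choose $\kappa=\delta/V$. Then $L\sim2\log(1/\delta)$, and (10) gives

$$
R(D_{\max}-\delta)\ge\frac{\delta^2}{2V+o(1/\log(1/\delta))}.
$$

*Achievability.* Let $\{p_u,\sigma_u\}$ be a finite ensemble of pure states attaining $v$ and $w$. Set

$$
\rho_u=\rho+\kappa\Gamma(H_{\sigma_u}-\mathbb EH_\sigma),\qquad
Y_u=\mathbb I+\frac\kappa L\big((\mathbb I-\sigma_u)\otimes\mathbb I\big)H .
$$

For small $\kappa$, the $\rho_u$ are states with average $\rho$. The $R$-marginal of $Y_u(\sigma_u\otimes\rho_u)Y_u^\dagger$ is $\rho_u+O(\kappa^2/L^2)$. Conjugating by an operator $\mathbb I+O(\kappa^2/L^2)$ on $R$ makes it exactly $\rho_u$. Call the resulting state $\omega_u$.

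The $B$-marginal of $\omega_u$ has weight $b_u=(\kappa/L)^2(W(\sigma_u)+O(\kappa))$ outside the range of $\sigma_u$. Its entropy is therefore at most $b_u\log(em/b_u)$. By Proposition 3.1, we achieve

$$
\text{gain }\ \kappa\Big(v+\frac{2w}L\Big)+O(\kappa^2)\quad\text{at rate }\ \frac{\kappa^2}2\Big(v+\frac{2w}L\Big)+O\Big(\frac{\kappa^2\log L}{L^2}\Big).
$$

Choose $\kappa=(\delta/V)\big(1+V^{-1}\log^{-3/2}(1/\delta)\big)$. For small $\delta$ the gain is at least $\delta$, and the rate matches the lower bound. ∎

The constant $v$ is obtained by a classical message that tells the receiver which pure state to prepare. The constant $w$ is the additional benefit of a weak coherent signal.

**Corollary 5.2.** Let $d\ge2$, and let the largest eigenvalue $\lambda$ of $\rho\succ0$ have multiplicity $g$. For the entanglement fidelity distortion, as $\delta\downarrow0$,

$$
R(1-\lambda^2-\delta)=\frac{\delta^2}{2\lambda^3(1-1/g)+\big(2\lambda^2(1-\lambda)+o(1)\big)/\log(1/\delta)}.
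$$

*Proof.* Here $H=\psi\psi^\dagger-\lambda^2\mathbb I$ and $\bar H=\rho^2-\lambda^2\mathbb I$, so $\ker\bar H$ is the top eigenspace of $\rho$. A pure state $\sigma$ in this space has $H_\sigma=\lambda\sigma^\top-\lambda^2\mathbb I$ and $W(\sigma)=\lambda^2(1-\lambda)$. Thus $f_1=\lambda^3(1-\operatorname{tr}[(\mathbb E\sigma)^2])$, whose maximum is $\lambda^3(1-1/g)$. ∎

**Remark 5.3.** When $v>0$, no fixed block length in (1) gives even the correct order at low rates. The $n$-th term of (1) minimizes $S(B^nF)/n$ over extensions $F$. If the state of $B^nF$ has largest eigenvalue $1-\varepsilon$, then the joint state with $R^n$ is within $3\sqrt\varepsilon$ of a product, so $\delta\le3\|H\|\sqrt\varepsilon$. Since $S(B^nF)\ge\varepsilon\max\{1,\log(1/\varepsilon)\}$, this term is at least a constant times $n^{-1}\delta^2\log(1/\delta)$. By contrast, $R\sim\delta^2/(2v)$.

## 6 Uniform input state

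We now take $\rho=\mathbb I/d$ with $d\ge2$, and $\Delta=\mathbb I-\Phi$, where $\Phi=\psi\psi^\dagger$ acts on $BR$. All implied constants in this section are absolute. For $0\le D<1-d^{-2}$, define

$$
x=d^2(1-D),\qquad y=\sqrt x-1,\qquad\ell=\log\frac{d^3}{\min\{y,1/2\}^2}.
$$

The gain is $\delta=(x-1)/d^2$.

**Theorem 6.1.** Let

$$
\widehat R=\begin{cases}\dfrac{2y^2\ell}{(d-1)(2d+\ell)},&x\le9/4,\\[2ex]\dfrac{(x-3/2)\log d}{d^2},&x>9/4.\end{cases}
$$

Then $R(D)/\widehat R\to1$ as $\ell\to\infty$, uniformly in $d$ and $D$. In particular, this holds uniformly in $D$ as $d\to\infty$, and uniformly in $d$ as $x\downarrow1$.

We first prove a converse in which the dimension is tracked.

**Lemma 6.2.** Let $\kappa>0$ and $L=\log(d^3/\kappa^2)$. Suppose that $L$ exceeds a sufficiently large absolute constant, and that either $\kappa\le L^{-4}$ or $\kappa\le\log d-5\log\log d$. Then every code of rate $r$ and gain $\delta$ satisfies

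$$
\kappa\delta\le\big(1+O(L^{-2})\big)r+\Big(1+O\Big(\frac{\log L}L\Big)\Big)\frac{\kappa^2(d-1)(2d+L)}{2d^4(L-\kappa)}.
$$

*Proof.* If $\kappa>L^{-4}$, the hypotheses force $L=3\log d+O(\log L)$. So in both cases $\kappa\le L/2$ and $\kappa/d=O(L^{-4})$. Put $\Lambda=\kappa^2/d^2$. Direct calculation gives

$$
\bar H=0,\qquad H_\sigma=\frac{\sigma^\top}d-\frac{\mathbb I}{d^2},\qquad
H'_\sigma=\Phi-\frac{\mathbb I\otimes\sigma^\top}d,\qquad W(\sigma)=\frac{d-\operatorname{tr}[\sigma^2]}{d^3}.
$$

*Step 1: the rare event.* Apply Proposition 4.1 with the parameters (8) and the basis $f_{jk}=\overline{b_j}\otimes b_k$, where $\{b_j\}$ is a Haar-random orthonormal basis. Then

$$
A_{jk}=d^{-3/2}\big(b_jb_k^\dagger-b_k^\dagger\sigma_Ub_j\,\mathbb I\big).
$$

For $j\ne k$, polarization writes $b_jb_k^\dagger$ as a combination of four projectors onto uniformly random unit vectors, with coefficients of modulus $1/2$. Proposition 4.1(4) therefore gives $\mathbb Ec_{jk}=O(d^{-5/2}L\sqrt r)$ for all $j,k$.

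Let $\tau_B$ be the $B$-marginal of $\Omega$. Then $a_{jk}^2\le2d^{-3}b_k^\dagger(\tau_B+\sigma_U)b_k$. Every state $\sigma$ has $\mathbb E(b_k^\dagger\sigma b_k)^2\le2/d^2$, so $\mathbb Ea_{jk}^3=O(d^{-6})$.

Use $\min\{a^2,ac/\theta\}\le a^{3/2}(c/\theta)^{1/2}$ in Lemma 4.2(1), followed by Cauchy–Schwarz. Since $\theta=L^{50}\kappa d^{-3/2}$,

$$
\kappa^2\,\mathbb E\|(\mathbb I-\Pi)\eta\|^2=O\big(L^{-24}\Lambda^{3/4}r^{1/4}\big)=O\big(L^{-24}(\Lambda+r)\big).\tag{12}
$$

*Step 2: the quantum term.* We claim that

$$
\kappa\,\mathbb E\langle\Omega,H'\Omega\rangle\le\mathbb E\,I(Z;M)+\frac{\kappa^2\,\mathbb EW(\sigma_U)}{\nu-\kappa}+O\big(L^{-2}(\Lambda+r)\big).\tag{13}
$$

If $\kappa\le L^{-4}$, then $\kappa\,\mathbb E\langle\xi,H'\xi\rangle=O(rL^{-2})$. The claim follows from (6), (7), (11), (12) and Lemma 4.2(2) with $N=0$.

Suppose instead that $\kappa>L^{-4}$, so that $d\ge e^{L/4}$. The term $\langle\xi,H'\xi\rangle$ now matters, because it includes symbols sent without loss. We detect it with the projector

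$$
C=\sum_{j,k}b_jb_j^\dagger\otimes f_{jk}f_{jk}^\dagger\succeq\Phi\succeq H'.
$$

Since $\eta=\Phi P\Omega-d^{-1}\sigma_U^\top P\Omega$, we have $\|(\mathbb I-C)\eta\|^2\le d^{-3}$.

Let $s=L^{-12}$, and let $\Pi'$ be the spectral projector of $\Pi C\Pi$ for the interval $[1-s,1]$. It is block diagonal in the basis $\{f_{jk}\}$, and $\Pi'\preceq\Pi$. Furthermore,

$$
s\|(\mathbb I-\Pi')\eta\|^2\le\langle\eta,(\mathbb I-\Pi C\Pi)\eta\rangle\le3\|(\mathbb I-\Pi)\eta\|^2+2\|(\mathbb I-C)\eta\|^2 .
$$

Together with (12), this gives

$$
\kappa^2\,\mathbb E\|(\mathbb I-\Pi')\eta\|^2=O\big(L^{-12}(\Lambda+r)\big).\tag{14}
$$

Set $N=(\mathbb I-\Pi')C(\mathbb I-\Pi')$. Since $\|(\mathbb I-C)\Pi'\|\le\sqrt s$, the off-diagonal part of $C$ with respect to $\Pi'$ has norm at most $\sqrt s$. Hence $C\preceq\Pi'+N+\sqrt s\,\mathbb I$, and (6) yields

$$
\begin{aligned}
\kappa\langle\Omega,H'\Omega\rangle\le{}&\nu\|\Pi'\xi\|^2+\kappa\langle\xi,N\xi\rangle+\frac{\kappa^2\|\eta\|^2}{\nu-\kappa}\\
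&+2\kappa\|\xi\|\,\|(\mathbb I-\Pi')\eta\|+\kappa\sqrt s\,\|\xi\|^2 .
\end{aligned}
$$

By (14) and $\mathbb E\|\xi\|^2\le2rL^2$, the second line has expectation $O(L^{-2}(\Lambda+r))$.

We bound the first two terms by Lemma 4.2(2), using $\Pi'$ and $\mu=\kappa$. The blocks of $N$ satisfy

$$
\operatorname{tr}[\tau N_{jk}]\le2b_j^\dagger\tau_Bb_j+2\theta^2 .
$$

For a pure state $\tau_B$, the numbers $b_j^\dagger\tau_Bb_j$ are uniform on the simplex, so their expected maximum is at most $(1+\log d)/d$. By convexity, the same holds for every state. As $e^\kappa\le d/(\log d)^5$, the factor multiplying $\|\xi\|^2$ in Lemma 4.2(2) is $O(L^{-4})$ on average over the basis. The norm $\|\xi\|$ does not depend on this basis, so the total error is $O(rL^{-2})$. This proves (13).

*Step 3: the classical term.* The eigenvalues of $\kappa H_\sigma$ sum to zero and have modulus at most $\kappa/d$. Writing $t=\operatorname{tr}[\sigma_U^2]$, Fact 2.1(2) gives

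$$
\kappa\operatorname{tr}[\rho_UH_{\sigma_U}]\le S(\rho_U\|\rho)+\big(1+O(L^{-4})\big)\frac{\kappa^2(t-1/d)}{2d^3}.
$$

Add (13) and apply Proposition 4.1(2). The resulting expression is increasing in $t$, since $\nu-\kappa\ge2$, and satisfies

$$
\frac{\kappa^2}{d^3}\Big(\frac{t-1/d}2+\frac{d-t}{\nu-\kappa}\Big)\le\frac{\kappa^2(d-1)}{d^4}\Big(\frac12+\frac d{\nu-\kappa}\Big).
$$

The lemma follows from $\nu=L-O(\log L)$, $\tfrac12\le L/(2(L-\kappa))$ and $\kappa\le L/2$. ∎

*Proof of Theorem 6.1.* Consider any sequence of pairs $(d,D)$ with $\ell\to\infty$. Passing to a subsequence, we may assume that either $y\to0$, or $y$ is bounded away from zero. In the second case, $d\to\infty$ and $\ell\sim3\log d$.

*Converse when $y\to0$.* Put $\beta=(d-1)(2d+\ell)/(2d^2)$ and $\kappa=y\ell/\beta$. Since $1/2\le\beta\le1+\ell/8$, we have $L=\ell+O(\log\ell)$ and $\kappa=o(L)$. If $\kappa>L^{-4}$, then $L\le3\log d+8\log L$, so $\kappa=o(\log d)$. Lemma 6.2 therefore applies. With $\delta\ge2y/d^2$, it gives

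$$
R(D)\ge\frac{1-o(1)}{d^2}\Big(2y\kappa-(1+o(1))\frac{\beta\kappa^2}\ell\Big)=(1-o(1))\frac{y^2\ell}{\beta d^2}=(1-o(1))\widehat R .
$$

*Converse when $y$ is bounded away from zero.* For fixed $t\in(0,1)$, take $\kappa=t\log d$. Then $L\sim3\log d$, and Lemma 6.2 gives

$$
\frac{d^2R(D)}{\log d}\ge(1-o(1))\,t(x-1)-\frac{t^2}{3-t}-o(1).
$$

The supremum over $t\in(0,1)$ of $t(x-1)-t^2/(3-t)$ is $3y^2$ for $y\le1/2$, with optimizer $t=3y/(1+y)$. For $y\ge1/2$ it is $x-3/2$, approached as $t\uparrow1$. Passing to a subsequence on which $y$ converges in $(0,\infty]$, these values match $\widehat R$.

*Achievability for $y\le1/2$.* For $a+b\le1$, let

$$
\varphi=\sqrt a\,e_0\otimes e_0+\sqrt{\tfrac b{d-1}}\sum_{j\ge1}e_j\otimes e_j,\qquad
\omega_0=\varphi\varphi^\dagger+\frac{1-a-b}{d-1}\sum_{j\ge1}e_0e_0^\dagger\otimes e_je_j^\dagger .
$$

Apply Proposition 3.1 to the uniform ensemble of simultaneous cyclic shifts of $\omega_0$. With $h_d(q)=-q\log(q/(d-1))-(1-q)\log(1-q)$, it achieves

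$$
\text{fidelity }\ \frac{\big(\sqrt a+\sqrt{(d-1)b}\big)^2}d\quad\text{at rate }\ \log d-h_d(1-a)+h_d(b).\tag{15}
$$

Split $y=y_1+y_2$ with $y_1=y\ell/(2d+\ell)$ and $y_2=2yd/(2d+\ell)$. Take

$$
a=\frac{(1+y_1)^2}d,\qquad b=\frac{y_2^2}{d(d-1)}.
$$

The fidelity is then $x/d^2$. In both cases $y_1\to0$, and $a+b\le1$ eventually.

The quantity $\log d-h_d(1-a)$ is the binary relative entropy between $a$ and $1/d$, which equals $(1+o(1))\,2y_1^2/(d-1)$. Also,

$$
h_d(b)\le b\log\frac{e(d-1)}b=\frac{y_2^2\,(\ell+O(\log\ell))}{d(d-1)}.
$$

The two contributions sum to $(1+o(1))\widehat R$.

*Achievability for $y>1/2$.* Time-share the code for $x=9/4$ with lossless transmission. The rate is at most

$$
\Big(\frac34+o(1)\Big)\frac{\log d}{d^2}+\frac{x-9/4}{d^2-9/4}\log d=(1+o(1))\widehat R .\qquad∎
$$

**Corollary 6.3.** Let $R_{\mathrm{ea}}$ be the entanglement-assisted rate of quantum communication for the same source and distortion. For fixed $d$,

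$$
\lim_{D\uparrow1-d^{-2}}\frac{R(D)}{R_{\mathrm{ea}}(D)}=2(d+1).
$$

For fixed $x>1$, the ratio grows in proportion to $\log d$.

*Proof.* By [3] and [1, Section 4.3], $R_{\mathrm{ea}}(D)$ is half the binary relative entropy between $1-D$ and $d^{-2}$. For fixed $d$, this is asymptotic to $d^4\delta^2/(4(d^2-1))$, while Theorem 6.1 gives $R\sim d^4\delta^2/(2(d-1))$. For fixed $x$, it is asymptotic to $(x\log x-x+1)/(2d^2)$. ∎

## 7 Concluding remarks

We have evaluated the unassisted quantum rate-distortion function at low rates for every source and distortion matrix with $v+w>0$. For the maximally mixed source with entanglement fidelity distortion, we have also evaluated it along the whole curve in high dimension. In both regimes the codes of Proposition 3.1 are asymptotically optimal.

These results are asymptotic, and the error bounds in our proofs decay only logarithmically. In particular, they do not give the exact rate of the maximally mixed qubit at any fixed distortion in $(0,3/4)$. A natural candidate for the exact curve of the maximally mixed source is the lower convex envelope of the two-parameter family (15). We have proved that it is an upper bound, and that it is asymptotically tight in the regimes of Theorem 6.1. We have not proved that it is exact. Our converse gives up a small fraction of the symbols to obtain decoupling and recovery, and an exact converse along these lines would have to avoid that loss.
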